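\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\setlist[enumerate]{label=(\roman*),leftmargin=8mm}

\def\A{\mathbf A}\def\B{\mathbf B}\def\D{\mathbf D}\def\E{\mathbf E}
\def\F{\mathbf F}\def\G{\mathbf G}\def\Hm{\mathbf H}\def\I{\mathbf I}
\def\Lm{\mathbf L}\def\M{\mathbf M}\def\N{\mathbf N}\def\Pm{\mathbf P}
\def\Sm{\mathbf S}\def\U{\mathbf U}\def\V{\mathbf V}\def\W{\mathbf W}
\def\X{\mathbf X}\def\Y{\mathbf Y}\def\Z{\mathbf Z}\def\one{\mathbf 1}
\def\Xh{\widehat{\mathbf X}}\def\Lh{\widehat{\mathbf L}}
\def\Uc{\mathcal U}\def\Vc{\mathcal V}\def\Wc{\mathcal W}\def\Hc{\mathcal H}
\def\Rb{\mathbb R}\def\eps{\varepsilon}
\DeclareMathOperator{\col}{col}\DeclareMathOperator{\row}{row}
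\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\tr}{tr}

\title{Robust SVD up to the Breakdown Limit: An Eckart--Young theorem for contaminated matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-$R$ singular value decomposition (SVD) approximates any $n\times p$ matrix with spectral error equal to its $(R+1)$th singular value. We show that this guarantee survives when an adversary overwrites an unknown block of $k$ rows and $l$ columns. The error grows by a factor that depends only on a constant $\kappa$, which measures how spread out the leading singular subspaces are. No distributional assumption, spectral gap or bound on the condition number is needed. Our algorithm, Block-Repair SVD, works whenever the two subspaces contain no $2k$-sparse and no $2l$-sparse vector, respectively, and this condition is necessary. For typical matrices, $\kappa$ stays bounded for any fixed fractions of rows and columns below one half. For bounded $R$ and $\kappa$ the running time is nearly linear in $np$. We also determine the cost of leaving the block model. For incoherent matrices of fixed rank, outliers on an unknown sparse pattern of factorization norm $g$ multiply the minimax error by order $g^2$, against order $g$ when the pattern is known. Blocks have $g=1$.
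\end{abstract}

\section{INTRODUCTION}

The SVD comes with a guarantee that needs no model. If $d_1(\X)\ge d_2(\X)\ge\cdots$ are the singular values of $\X\in\Rb^{n\times p}$, its rank-$R$ truncation has spectral error $d_{R+1}(\X)$, and no rank-$R$ matrix does better \citep{EY36,Mi60}. A single corrupted entry destroys this guarantee.

\citet{HKJ24} sought a robust replacement that returns the singular values and both sets of singular vectors at about the cost of an SVD. They introduced block-wise breakdown points, for which an adversary overwrites the entries common to $k$ rows and $l$ columns. They also proposed the Spherically Normalized SVD (SpSVD). Their lower bound on its breakdown point is at most about $n/(R+1)$ rows, and it only ensures that the estimated subspace stays short of a right angle. This leaves three questions. How large a block can be tolerated? How much accuracy must be given up? How much computation does it take?

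We answer these questions with one algorithm, Block-Repair SVD (BrSVD). From the contaminated matrix it computes a repaired matrix $\Xh$ such that, up to an arbitrarily small numerical tolerance,
\[
\|\Xh-\X\|\le C\kappa^6\,d_{R+1}(\X).
\]
Here $C$ is an absolute constant. The number $\kappa$ bounds the factor by which a vector in a leading singular subspace can shrink when $2k$ (or $2l$) of its entries are deleted. An ordinary SVD of $\Xh$ then gives all robust singular values and vectors. The bound applies whenever $\kappa$ is finite, and recovery is impossible when it is infinite. For subspaces in general position, the largest tolerable block is therefore exactly $\lfloor (n-R)/2\rfloor\times\lfloor (p-R)/2\rfloor$. The running time is $npR+(n+p)(2\kappa)^{O(R)}$ up to logarithmic factors.

Han et al.\ restricted attention to blocks because they found it difficult to devise an informative notion of robustness for scattered outliers. Our second result supplies one, the factorization norm $g$ of the outlier pattern. The best possible error is of order $g^2$ times the noise level, and semidefinite programming attains it. In particular, an Eckart--Young bound holds even for some patterns that meet every row and every column.

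\paragraph{Related Works}
Three lines of work are close to ours.
(1) Low-rank plus sparse decomposition: \citet{CLMW11} treat randomly placed outliers. For arbitrary positions, the analysis begun by \citet{CSPW11} allows a fraction of order $1/(\mu R)$ of each row and column, where $\mu$ is the incoherence \citep{HKZ11,Ne14}. The error bounds under noise, including those of \citet{ANW12}, grow with the number of outliers.
(2) Outlying rows: \citet{HM13} give algorithms and hardness results for exact subspace recovery. \citet{BK18} obtain Frobenius-norm guarantees with an enlarged rank, and \citet{DKPP23} find a leading direction in nearly linear time under distributional assumptions. These methods do not restore the contaminated rows.
(3) Corrupted vertices and principal minors: these have been studied for specific random models \citep{Ac22,LM22,DdHS23}. The closest work is that of \citet{IS26}. They estimate one delocalized leading eigenvector when a small $\epsilon n\times\epsilon n$ principal minor is corrupted, in time $O(\epsilon n^4)$, by deleting coordinates on which the current estimate concentrates. Our screening step shares this idea. It covers any rank and any spectrum, reaches the identifiability limit, and runs in nearly linear time.

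Several of our tools are known. Trimmed scales are due to \citet{Ro84}, and projection pursuit with a robust scale to \citet{LC85}. Downweighting is a form of the filter of \citet{DKK16}. Our compression step adapts the dimension reduction and matrix-power scores of \citet{DKK21,DKK22}. The formula for filling a known block is the pseudoskeleton of \citet{GTZ97}; see also \citet{CCZ16}. The noise level is selected by the method of \citet{Le91}.

\section{PROPOSED ALGORITHM: Block-Repair SVD}\label{sec:alg}

\paragraph{Background}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[\X]_r$ for a rank-$r$ truncated SVD of $\X$. Its singular subspaces are $\Uc_r(\X)$ and $\Vc_r(\X)$. The largest canonical angle between two subspaces is $\theta$, and $\Pm_{\Uc}$ is the orthogonal projection onto $\Uc$. Index sets in subscripts denote subvectors and submatrices. The letters $C$ and $c$ denote positive absolute constants.

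Fix $R\ge1$, $1\le k<n/2$ and $1\le l<p/2$. A matrix $\Z$, with rows $z_i^T$, is a \emph{$(k,l)$-contamination} of $\X$ if $\Z-\X$ vanishes outside some $I\times J$ with $|I|\le k$ and $|J|\le l$. The block and its contents may depend on $\X$.

\begin{defn}
The spread constant $\kappa_m(\Uc)$ of a subspace $\Uc$ is the smallest $a\in[1,\infty]$ such that $\|u\|\le a\|u_A\|$ for all $u\in\Uc$ and all coordinate sets $A$ with $|A^c|\le m$.
\end{defn}

This is the notion of spread used by \citet{GLR10}. It is finite exactly when $\Uc$ contains no nonzero $m$-sparse vector. For given $\kappa\ge1$ and $\tau>0$, we consider the condition
\begin{equation}\label{eq:A}
\begin{gathered}
\X=\Lm+\E,\qquad \rank\Lm\le R,\qquad \|\E\|\le\tau,\\
\kappa_{2k}(\col\Lm)\le\kappa,\qquad \kappa_{2l}(\row\Lm)\le\kappa ,
\end{gathered}
\end{equation}
where $\col$ and $\row$ denote column and row spaces. The main example is $\Lm=[\X]_R$ with $\tau\ge d_{R+1}(\X)$.

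\paragraph{Motivation}
The block itself cannot be found, since small changes are invisible. We aim instead to find rows and columns in which the remaining contamination is no larger than the noise. For a direction $v$, define the trimmed scale
\[
s(v)=\min_{|A|=n-k}\|(\Z v)_A\|.
\]
Under \eqref{eq:A}, $s(v)$ agrees with the unobserved $\|\X v\|$ up to a factor $\kappa$ and the noise. A direction with a much larger untrimmed scale is therefore dominated by outliers, and it can be used to downweight them. It turns out that only the leading $R+1$ singular directions need to be searched.

When no such direction is left, the retained rows lie close to $\row\Lm$. Their contamination is then close to $\row\Lm$ too. It is also supported on $l$ columns, so the spread of $\row\Lm$ forces it to be small. After the same screening of the columns, what remains is a known missing block.

\paragraph{Algorithm}
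For weights $w\in[0,1]^n$, let $\Z_w$ have rows $\sqrt{w_i}\,z_i^T$. To \emph{downweight} with scores $q_i\ge0$ is to replace each $w_i$ by $w_i(1-tq_i)_+$, where $t>0$ is chosen so that $\sum_iw_iq_i$ is halved. This $t$ is found by sorting. Let $\rho$ be the $(k+1)$th largest row norm of $\Z$.

Algorithm~\ref{alg:screen} screens the rows. Its \emph{plain} version is deterministic. Its \emph{fast} version first applies the randomized compression of Section~\ref{app:time}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\Z$, $R$, $k$, $\kappa$, $\tau$}
Set $\lambda=24\kappa\tau$. Set $w_i=1$ if $\|z_i\|\le\kappa\sqrt n\rho+2\kappa\tau$, and $w_i=0$ otherwise\;
Plain version: set $\Hc=\Rb^p$. Fast version: update $w$ and find a low-dimensional $\Hc$ with $\|\Z_w(\I-\Pm_{\Hc})\|\le\lambda$\;
Let $\Wc$ be spanned by those of the first $R+1$ right singular vectors of $\Z_w\Pm_{\Hc}$ whose singular values exceed $\lambda$\;
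Take a $1/(16\kappa^2)$-net of $\{v\in\Wc:\|\Z_wv\|=1\}$ in the norm $\|\Z_wv\|$\;
If a net point $v$ has $s(v)<1/(4\kappa)$, downweight with $q_i=(z_i^Tv)^2$ and return to step 3\;
\KwOut{$T=\{i:w_i\ge1/2\}$ and $\Wc$}
\caption{Screening}\label{alg:screen}
\end{algorithm}

Let $(T_1,\Wc)$ be the output for $\Z$. Let $T_2$ be the set returned for $\Z^T$, with $(p,l)$ in place of $(n,k)$. Put $\nu=1000\kappa^4\tau$ and $\Y=(\Z\Pm_{\Wc})_{T_1,T_2}$. Let $\Y^\dagger_\nu$ be the pseudoinverse of $\Y$ after singular values at most $\nu$ are set to zero. The repaired matrix $\Xh(\tau)$ equals $\Z$, except that
\begin{equation}\label{eq:fill}
\Xh(\tau)_{T_1^c,T_2^c}=\Z_{T_1^c,T_2}\,\Y_\nu^\dagger\,\Z_{T_1,T_2^c}.
\end{equation}
Algorithm~\ref{alg:br} chooses $\tau$ from the data. Throughout, $K=13000\kappa^6$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\Z$, $R$, $k$, $l$, $\kappa$, tolerance $\xi\in(0,1)$}
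If $\rho=0$, return $\Xh=0$\;
Compute $\Xh(\tau_j)$ for $\tau_j=2^{-j}\kappa\sqrt n\rho$ and $0\le j\le N=\lceil\log_2(\kappa\sqrt n/\xi)\rceil$\;
For $j\ge1$, compute a number $e_j$ between $\frac12\|\Xh(\tau_j)-\Xh(\tau_{j-1})\|$ and $\|\Xh(\tau_j)-\Xh(\tau_{j-1})\|$\;
Accept $j\ge1$ if $e_j\le3K\tau_j$ and run $j$ has $|T_1^c|\le2k$ and $|T_2^c|\le2l$\;
\KwOut{$\Xh=\Xh(\tau_j)$ for the largest $j\ge0$ such that $1,\dots,j$ are all accepted}
\caption{Block repair for BrSVD}\label{alg:br}
\end{algorithm}

BrSVD is the ordinary truncated SVD of $\Xh$. The following is our main result.

\begin{thm}[Eckart--Young under block contamination]\label{thm:main}
Let $\X$ be any $n\times p$ real matrix, and let $\Z$ be any $(k,l)$-contamination of $\X$.
\begin{enumerate}
\item If \eqref{eq:A} holds, then $\|\Xh(\tau)-\X\|\le K\tau$.
\item If $\kappa_{2k}(\col[\X]_R)\le\kappa$ and $\kappa_{2l}(\row[\X]_R)\le\kappa$, then
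\[
\|\Xh-\X\|\le\eps:=14K\max\{d_{R+1}(\X),\ \xi d_1(\X)\}.
\]
\end{enumerate}
In both cases the output differs from $\Z$ only in a block of size at most $(2k,2l)$. These conclusions always hold for the plain version. For the fast version they hold with probability at least $1-\delta$, for any prescribed $\delta>0$.
\end{thm}

\paragraph{Computational Complexity}
We count arithmetic operations and, as usual, charge $O(nm^2)$ for the SVD of an $n\times m$ matrix. The notation $\widetilde O$ hides a fixed power of $\log(np\kappa/(\xi\delta))$.

\begin{thm}\label{thm:time}
In the setting of Theorem~\ref{thm:main}(ii), the fast version computes $\Xh$ in
\[
\widetilde O\big(npR+(n+p)(2\kappa)^{CR}\big)
\]
operations, whatever the size of the outliers. The plain version takes $\widetilde O\big((np)^C(2\kappa)^{CR}\big)$ operations.
\end{thm}

If $n\asymp p$ and $\kappa$ is bounded, the first term dominates for all $R$ up to a small multiple of $\log n$. The cost is then that of a truncated SVD, up to logarithms.

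A polynomial dependence on $R$ should not be expected in this generality. Suppose we are given $\Wc=\Uc+{\rm span}(a)$, where $\dim\Uc=R$, $\kappa_{3k}(\Uc)\le\kappa$, and $a$ is an unknown $k$-sparse unit vector. Then $\Pm_{\Wc}$ is a $(k,k)$-contamination of the rank-$R$ matrix $\X=\Pm_{\Wc}-aa^T$. A vector $u-(a^Tu)a$ in $\col\X$ is no longer than $u$, and it equals $u$ off the support of $a$. Hence $\kappa_{2k}(\col\X)\le\kappa$, and any method with our guarantee finds $\pm a$. \citet{MW21} conjecture that this is impossible in polynomial time when $Rk\gg n^{3/2}$, even for random $\Uc$.

\paragraph{Statistical Accuracy}
One repair serves all ranks, so $R$ need only be an upper bound on the rank of interest. Let $\ell_r\le1$ be the largest norm that a unit vector of $\Uc_r(\X)$ has on $3k$ coordinates, or that a unit vector of $\Vc_r(\X)$ has on $3l$ coordinates.

\begin{cor}\label{cor:svd}
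Suppose the conclusions of Theorem~\ref{thm:main}(ii) hold, and write $d_r=d_r(\X)$. For every $r$,
\[
|d_r(\Xh)-d_r|\le\eps,\qquad \|\X-[\Xh]_r\|\le d_{r+1}+2\eps .
\]
If $d_r-d_{r+1}>2\eps$, then $\sin\theta(\Uc_r(\Xh),\Uc_r(\X))$ and $\sin\theta(\Vc_r(\Xh),\Vc_r(\X))$ are both at most $2\ell_r\eps/(d_r-d_{r+1})$.
\end{cor}

In the usual signal-plus-noise model, the error has the same order as that of the SVD on clean data. This holds even when almost a quarter of all entries are overwritten.

\begin{prop}\label{prop:gauss}
Let $0<\eta<1/2$, $k\le(\frac12-\eta)n$, $l\le(\frac12-\eta)p$ and $R\le c\eta^2(n\wedge p)$. Let $\Lm$ have uniformly random $R$-dimensional column and row spaces and arbitrary singular values. Let $\X=\Lm+\E$, where $\E$ has independent $N(0,\sigma^2)$ entries. Take $\kappa=4\eta^{-3/2}$ and $\tau=2\sigma(\sqrt n+\sqrt p)$. With probability at least $1-Ce^{-c\eta^2(n\wedge p)}$, the plain version satisfies
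\[
\big\|[\Xh(\tau)]_R-\Lm\big\|\le C\eta^{-9}\sigma(\sqrt n+\sqrt p)
\]
simultaneously for all $(k,l)$-contaminations of $\X$.
\end{prop}

\section{ROBUSTNESS OF BrSVD}

Following \citet{HKJ24}, a subspace estimator $\widehat\Vc$ \emph{breaks down at block-size $(k,l)$} at $\X$ if $\sup_{\Z}\theta(\widehat\Vc(\Z),\widehat\Vc(\X))=\pi/2$, where $\Z$ ranges over $(k,l)$-contaminations.

We first look at existing methods. For SpSVD, the bound $n_R$ of Han et al.\ is at most $\lceil n/(R+1)\rceil$, because a matrix with $n-k$ unit rows has $d_R^2\le(n-k)/R$. They left open the block-wise breakdown of the method of \citet{CLMW11}, which minimizes $\|\Z-\Sm\|_*+\beta\sum_{i,j}|s_{ij}|$ over $\Sm$. We have the following upper bound.

\begin{prop}\label{prop:pcp}
At every $\X$, the rank-$R$ left and right singular subspaces of this method break down at block-size $(k,l)$ whenever $k,l>R$ and $(k-R)(l-R)>\beta^{-2}$.
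\end{prop}

With the standard choice $\beta=(n\vee p)^{-1/2}$, a square block of side about $\sqrt{n\vee p}+R$ is enough. BrSVD tolerates much larger blocks.

\begin{thm}\label{thm:bd}
The plain version has the following properties.
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:main}(ii), suppose $d_R(\X)-d_{R+1}(\X)>4\eps$. Then neither $\Uc_R(\Xh)$ nor $\Vc_R(\Xh)$ breaks down at block-size $(k,l)$.
\item Let $\X=\Lm+\E$ with $\rank\Lm=R$, $\|\E\|\le\tau$ and $\kappa_{2k}(\col\Lm)\le\kappa$. If $k$ entire rows are replaced, the set $T$ from Algorithm~\ref{alg:screen} satisfies $\sin\theta(\Vc_R(\Z_{T,\cdot}),\row\Lm)\le C\kappa^4\tau/d_R(\Lm)$.
\end{enumerate}
\end{thm}

A constant estimator never breaks down, so optimality must be stated in terms of what can be recovered. The next theorem shows that finiteness of $\kappa$ is necessary, and that the error must depend on $\kappa$.

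\begin{thm}\label{thm:limit}\
\begin{enumerate}
\item Let $\rank\Lm=R$ and $\kappa_{2k}(\col\Lm)=\infty$, as is always the case if $2k>n-R$. For every $t>0$ there is an $\Lm'$ with $\col\Lm'\subseteq\col\Lm$ and $\|\Lm'-\Lm\|=t$ such that $\Lm$ and $\Lm'$ have a common $(k,l)$-contamination. If $l>R$, one can also have $\theta(\row\Lm,\row\Lm')\to\pi/2$ as $t\to\infty$. The same holds with rows and columns exchanged.
\item Let $k\le n/3$, $l\le p/3$ and $\kappa\ge2$. The minimax spectral error for estimating $\X$ under \eqref{eq:A} lies between $\kappa^2\tau/4$ and $2\kappa^2\tau$. The lower bound holds even if the block is known.
\end{enumerate}
\end{thm}

If every $R$ rows of a basis matrix of $\col\Lm$ are linearly independent, then $\kappa_{2k}(\col\Lm)$ is finite exactly when $2k\le n-R$. This gives the maximal block stated in the introduction.

\section{EXTENSION TO SCATTERED OUTLIERS}

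Now let the outliers lie in a general set $\Omega$ of entries, with indicator matrix $\M_\Omega$. The \emph{factorization norm} of a matrix $\M=(m_{ij})$ is
\[
\gamma_2(\M)=\min\Big\{\max_i\|a_i\|\,\max_j\|b_j\|:\ m_{ij}=a_i^Tb_j\text{ for all }i,j\Big\}.
\]
It is a norm and has a semidefinite representation \citep{LMSS07}. \citet{HSS14} used it in matrix completion to measure the complexity of the signal. We apply it to the positions of the outliers.

\begin{defn}
For $0<\alpha<1$ and $g\ge1$, an $(\alpha,g)$-pattern is a set $\Omega$ with at most $\alpha p$ entries in each row, at most $\alpha n$ entries in each column, and $\gamma_2(\M_\Omega)\le g$.
\end{defn}

A block has $g=1$. So does a union of any number of blocks with disjoint rows and disjoint columns, although it may leave no row or column clean. A pattern with at most $d$ entries per row has $g\le\sqrt d$.

We call $\Lm$ \emph{$\mu$-incoherent} if $\rank\Lm\le R$ and the diagonal entries of $\Pm_{\col\Lm}$ and $\Pm_{\row\Lm}$ are at most $\mu R/n$ and $\mu R/p$, respectively.

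\begin{thm}[The cost of a pattern]\label{thm:pattern}
Let $\Lm$ be $\mu$-incoherent and let $\|\E\|\le\tau$. Suppose that $\Z=\Lm+\E$ outside an unknown $(\alpha,g)$-pattern $\Omega$.
\begin{enumerate}
\item Suppose $\alpha\mu R\le1/2700$ and $\|\Lm\|_{\rm F}\le b$. Given $\Z$ and these parameters, $O(\log(2+b/\tau))$ semidefinite programs and SVDs of polynomial size yield a matrix $\Lh$ of rank at most $R$ with
\[
\|\Lh-\Lm\|\le C(1+R\sqrt{\alpha\mu})\,g^2\tau .
\]
\item If $g\ge2$ and $n\wedge p\ge\lceil2g^2/\alpha\rceil^2$, then every estimator has error at least $g^2\tau/20$ on some instance with $R=\mu=1$.
\item If $\Omega$ is revealed to the estimator, both statements hold with $g\tau$ in place of $g^2\tau$.
\end{enumerate}
\end{thm}

Thus counting outliers does not determine the attainable accuracy. At a fixed density $\alpha$, the minimax error ranges from order $\tau$ to at least order $\alpha\sqrt{n\wedge p}\,\tau$ as $g$ varies. Not knowing the positions of the outliers squares their cost.

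\section{CONCLUSIONS AND FUTURE WORKS}

A contaminated block can be repaired to the accuracy of the Eckart--Young theorem, up to a factor that depends only on spread. This is possible up to the exact identifiability limit, and it takes nearly linear time when the rank and the spread constant are bounded. Beyond blocks, the minimax error is governed by the square of the factorization norm.

Several limitations remain. Our algorithm has error factor $\kappa^6$, whereas the minimax factor is $\kappa^2$, and it needs an upper bound on $\kappa$ as input. Its numerical constants are large, and we have not studied its empirical performance. Theorem~\ref{thm:pattern} concerns the worst pattern with a given factorization norm. Determining the cost of each individual pattern is open.

\section{Appendix}
\subsection{TECHNICAL DETAILS}

\subsubsection{Analysis of the Screening Step}

Throughout this subsection we make only the \emph{row assumptions}: $\X=\Lm+\E$ with $\rank\Lm\le R$, $\|\E\|\le\tau$ and $\kappa_{2k}(\col\Lm)\le\kappa$, and $\Z=\X$ outside a set $I$ of at most $k$ rows. Call $w\in[0,1]^n$ \emph{admissible} if
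\[
\sum_{i\notin I}(1-w_i)\le\frac12\sum_{i\in I}(1-w_i).
\]

\begin{lem}\label{lem:basic}
The following hold for all $v\in\Rb^p$.
\begin{enumerate}
\item $s(v)\le\|\X v\|\le\kappa s(v)+2\kappa\tau\|v\|$.
\item If $w$ is admissible, then $|I\cup\{i:w_i<1/2\}|\le2k$ and $\|\X v\|\le\sqrt2\kappa\|\Z_wv\|+2\kappa\tau\|v\|$.
\item Downweighting preserves admissibility if $\sum_{i\notin I}w_iq_i\le\frac16\sum_iw_iq_i$.
\end{enumerate}
\end{lem}

\begin{proof}
If $|A^c|\le2k$, then
\begin{equation}\label{eq:sub}
\|\X v\|\le\kappa\|(\Lm v)_A\|+\tau\|v\|\le\kappa\|(\X v)_A\|+2\kappa\tau\|v\|.
\end{equation}
(i) The first inequality holds because at least $n-k$ rows are clean. For the second, remove $I$ from a set attaining $s(v)$ and apply \eqref{eq:sub}.

(ii) The clean rows have lost total weight at most $k/2$, so at most $k$ of them have $w_i<1/2$. Apply \eqref{eq:sub} to the remaining clean rows, for which $\|(\X v)_A\|\le\sqrt2\|\Z_wv\|$.

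(iii) Let $Q=\sum_iw_iq_i$, and let $w'$ be the new weights. Since $\min(1,x)\ge x(1-x)_+$, the total weight removed is at least $t\sum_iw_i'q_i=tQ/2$. The clean rows lose at most $t\sum_{i\notin I}w_iq_i\le tQ/6$. Hence the rows in $I$ lose at least twice as much as the clean rows.
\end{proof}

In the fast version, step 2 preserves admissibility and achieves its stated bound with high probability. This is Lemma~\ref{lem:compress} below, and we work on that event.

\begin{lem}\label{lem:screen}
The output of Algorithm~\ref{alg:screen} satisfies $|I\cup T^c|\le2k$ and
\[
\|\Z_{T,\cdot}(\I-\Pm_{\Wc})\|\le68\kappa\tau,\qquad
\|\Z_{T,\cdot}(\I-\Pm_{\row\Lm})\|\le872\kappa^3\tau .
\]
\end{lem}

\begin{proof}
\emph{The weights stay admissible.} At least $n-k$ rows have norm at most $\rho$, so $s(v)\le\sqrt n\rho\|v\|$. Lemma~\ref{lem:basic}(i) gives $\|\X\|\le\kappa\sqrt n\rho+2\kappa\tau$. Hence step 1 removes no clean row.

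Since $\Wc\subseteq\Hc$, every $v\in\Wc$ satisfies $\lambda\|v\|\le\|\Z_wv\|$, that is,
\begin{equation}\label{eq:top}
2\kappa\tau\|v\|\le\|\Z_wv\|/12 .
\end{equation}
A point used in step 5 therefore has $\|\X v\|\le\frac14+\frac1{12}=\frac13$. Thus $\sum_{i\notin I}w_iq_i\le\frac19$, while $\sum_iw_iq_i=1$, and Lemma~\ref{lem:basic}(iii) applies. The loop terminates by the determinant argument in Section~\ref{app:time}. Lemma~\ref{lem:basic}(ii) then gives $|I\cup T^c|\le2k$.

\emph{Consequences of stopping.} By Lemma~\ref{lem:basic}(ii) and \eqref{eq:top}, $\|\X v\|\le2\kappa\|\Z_wv\|$ on $\Wc$. Let $v\in\Wc$ have $\|\Z_wv\|=1$, and let $v'$ be a nearest net point. Then
\[
\|\X v\|\ge s(v')-\|\X(v-v')\|\ge\frac1{4\kappa}-\frac{2\kappa}{16\kappa^2}=\frac1{8\kappa}.
\]
By homogeneity,
\begin{equation}\label{eq:dom}
\|\Z_wv\|\le8\kappa\|\X v\|\qquad\text{for all }v\in\Wc .
\end{equation}
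If $\dim\Wc=R+1$, some unit $v\in\Wc$ has $\Lm v=0$. Then $24\kappa\tau\le\|\Z_wv\|\le8\kappa\tau$, a contradiction. So $\Wc$ contains all right singular vectors of $\Z_w\Pm_{\Hc}$ with singular value above $\lambda$. Weights only decrease, so the bound of step 2 still holds. Therefore
\begin{equation}\label{eq:tail}
\|\Z_w(\I-\Pm_{\Wc})\|\le2\lambda=48\kappa\tau .
\end{equation}

\emph{Directions orthogonal to $\row\Lm$.} Let $v$ be a unit vector with $\Lm v=0$, and write $v=v_1+v_2$ with $v_1\in\Wc$ and $v_2\perp\Wc$. Lemma~\ref{lem:basic}(ii) and \eqref{eq:tail} give $\|\X v_2\|\le70\kappa^2\tau$. Since $\|\X v\|\le\tau$, we get $\|\X v_1\|\le71\kappa^2\tau$. By \eqref{eq:dom} and \eqref{eq:tail},
\[
\|\Z_wv\|\le568\kappa^3\tau+48\kappa\tau\le616\kappa^3\tau .
\]
Both claimed bounds now follow from $\|\Z_{T,\cdot}v\|\le\sqrt2\|\Z_wv\|$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

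We use the following dual form of spread. If $\kappa_m(\Uc)\le\kappa$ and $y$ has at most $m$ nonzero entries, then
\begin{equation}\label{eq:dual}
\|y\|\le\kappa\|(\I-\Pm_{\Uc})y\|.
\end{equation}
Indeed, a unit vector of $\Uc$ has squared norm at most $1-\kappa^{-2}$ on the support of $y$. Hence $\|\Pm_{\Uc}y\|^2\le(1-\kappa^{-2})\|y\|^2$.

\begin{proof}[Proof of (i)]
Let $\Sm=\Z-\X$. Lemma~\ref{lem:screen} applies to both $\Z$ and $\Z^T$, so $|T_1^c|\le2k$ and $|T_2^c|\le2l$. Since $\Sm=\Z-\Lm-\E$, the lemma also gives
\[
\|\Sm_{T_1,\cdot}(\I-\Pm_{\row\Lm})\|\le873\kappa^3\tau .
\]
Every linear combination of rows of $\Sm$ is supported on $J$. By \eqref{eq:dual}, $\|\Sm_{T_1,\cdot}\|\le873\kappa^4\tau$. By symmetry the same bound holds for $\Sm_{\cdot,T_2}$. Adding the noise and the first bound of Lemma~\ref{lem:screen}, we see that each of
\[
\Y-\Lm_{T_1,T_2},\qquad(\Z-\Lm)_{T_1^c,T_2},\qquad(\Z-\Lm)_{T_1,T_2^c}
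\]
has norm at most $\nu$.

Let $\U$ be an orthonormal basis matrix of $\col\Lm$. The singular values of $\U_{T_1,\cdot}$ are at least $1/\kappa$. Thus $\F=\U_{T_1^c,\cdot}\U_{T_1,\cdot}^\dagger$ satisfies $\|\F\|\le\kappa$ and $\Lm_{T_1^c,\cdot}=\F\Lm_{T_1,\cdot}$. Similarly, $\Lm_{\cdot,T_2^c}=\Lm_{\cdot,T_2}\G$ with $\|\G\|\le\kappa$. (If $\Lm=0$, take $\F=0$ and $\G=0$.) Consequently,
\[
\Z_{T_1^c,T_2}=\F\Y+\N_1,\qquad \Z_{T_1,T_2^c}=\Y\G+\N_2,\qquad \|\N_1\|,\|\N_2\|\le2\kappa\nu .
\]
Subtracting $\Lm_{T_1^c,T_2^c}=\F\Lm_{T_1,T_2}\G$ from \eqref{eq:fill} leaves
\[
\F(\Y\Y_\nu^\dagger\Y-\Lm_{T_1,T_2})\G+\F\Y\Y_\nu^\dagger\N_2+\N_1\Y_\nu^\dagger\Y\G+\N_1\Y_\nu^\dagger\N_2 .
\]
Here $\|\Y\Y_\nu^\dagger\Y-\Y\|\le\nu$ and $\|\Y_\nu^\dagger\|\le1/\nu$, and both $\Y\Y_\nu^\dagger$ and $\Y_\nu^\dagger\Y$ are orthogonal projections. So the sum has norm at most $(2+2+2+4)\kappa^2\nu$. Outside the filled block, $\Xh(\tau)-\X=\Sm$. Therefore
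\[
\|\Xh(\tau)-\X\|\le\|\Sm_{T_1,\cdot}\|+\|\Sm_{T_1^c,T_2}\|+10\kappa^2\nu+\tau\le13\kappa^2\nu=K\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
One of the $k+1$ longest rows of $\Z$ is clean, so $\rho\le d_1(\X)$. Let $A$ be the set of clean rows with norm at most $\rho$, so that $|A^c|\le2k$. The leading right singular vector $v$ has $\X v\in\col[\X]_R$. Hence
\[
d_1(\X)\le\kappa\|(\X v)_A\|\le\kappa\sqrt n\rho=\tau_0 .
\]
If $\rho=0$, then $\X=0$ and we are done.

Otherwise, let $j^*$ be the largest $j\le N$ with $\tau_j\ge d_{R+1}(\X)$. Since $\tau_N\le\xi\rho$, we have $\tau_{j^*}\le2\max\{d_{R+1}(\X),\xi d_1(\X)\}$. Part (i), with $\Lm=[\X]_R$, applies to every $j\le j^*$. For $1\le j\le j^*$ it gives $e_j\le K\tau_j+K\tau_{j-1}=3K\tau_j$, so $j$ is accepted. Each later accepted index $j$ moves the estimate by at most $6K\tau_j$. Thus
\[
\|\Xh-\X\|\le K\tau_{j^*}+6K\sum_{j>j^*}\tau_j\le7K\tau_{j^*}\le\eps .
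\]
The size of the modified block is controlled by part (i) for $j=0$, and by the acceptance rule for $j\ge1$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:svd}}
\begin{proof}
The first bound is Weyl's inequality. The second follows from $\|\X-[\Xh]_r\|\le\eps+d_{r+1}(\Xh)$. Let $\D=\Xh-\X$, and let $\U$ and $\V$ hold the first $r$ singular vectors of $\X$. The theorem of \citet{We72} bounds both sines by
\[
\frac{\max\{\|\D\V\|,\|\D^T\U\|\}}{d_r-d_{r+1}(\Xh)}
\]
whenever the denominator is positive. The denominator is at least $(d_r-d_{r+1})/2$. The matrix $\D$ is supported on a block of size $(3k,3l)$, so the numerator is at most $\ell_r\eps$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:gauss}}
\begin{proof}
Write $\col\Lm=\col\G$, where $\G$ is an $n\times R$ standard Gaussian matrix. Each slab $\{x:|x^Ta|\le\eta/2\}$ with $\|a\|=1$ has Gaussian measure at most $0.4\eta$. These slabs form a class of VC dimension $O(R)$. With probability $1-Ce^{-c\eta^2n}$, the empirical measures of all slabs are within $C\sqrt{R/n}+\eta/4$ of their expectations, and $\|\G\|\le2\sqrt n$ \citep{Ve18}. On this event no slab contains more than $\eta n$ rows of $\G$.

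If $|A^c|\le2k$, then $|A|\ge2\eta n$, and so $\|(\G a)_A\|^2\ge\eta^3n/4$. Hence $\kappa_{2k}(\col\Lm)\le4\eta^{-3/2}$. The row space is handled in the same way. Finally, $\|\E\|\le\tau$ with probability at least $1-e^{-(n+p)/2}$. Thus \eqref{eq:A} holds, and
\[
\|[\Xh(\tau)]_R-\Lm\|\le2\|\Xh(\tau)-\Lm\|\le2(K+1)\tau.\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:pcp}}
\begin{proof}
Let $\Uc$ and $\Vc$ be the subspaces returned at $\X$. Let $a$ be a vertex of the polytope $([-1,1]^k\times\{0\}^{n-k})\cap\Uc^\perp$. At least $k-R$ of its entries equal $\pm1$. Choose $b\perp\Vc$ in the same way, and put $\G=ab^T/(\|a\|\|b\|)$. Its entries are bounded in absolute value by $\beta'=((k-R)(l-R))^{-1/2}<\beta$.

Take $\Z=\X+t\G$, let $\Sm$ be a minimizer, and write $\|\Sm\|_1=\sum|s_{ij}|$. Since $\|\Z-\Sm\|_*\ge\langle\G,\Z-\Sm\rangle$, comparison with $\Sm=0$ gives
\[
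t-\|\X\|_*+(\beta-\beta')\|\Sm\|_1\le\|\Z-\Sm\|_*+\beta\|\Sm\|_1\le t+\|\X\|_* .
\]
So $\Sm$ stays bounded as $t\to\infty$, and $(\Z-\Sm)/t\to\G$. The leading singular vectors of the fit $\Z-\Sm$ converge in direction to $a\perp\Uc$ and $b\perp\Vc$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:bd}}
\begin{proof}
(i) By Corollary~\ref{cor:svd}, each estimated subspace is within angle $\pi/6$ of the corresponding singular subspace of $\X$. This holds for every contamination, including $\Z=\X$. The largest canonical angle is a metric, so the supremum in the definition of breakdown is at most $\pi/3$.

(ii) We may assume $d_R(\Lm)\ge2\kappa\tau$, since otherwise the bound is trivial. By Lemma~\ref{lem:screen}, the set $T\setminus I$ omits at most $2k$ rows. Hence $d_R(\Z_{T,\cdot})\ge d_R(\Lm)/\kappa-\tau\ge d_R(\Lm)/(2\kappa)$. The sine is at most $\|\Z_{T,\cdot}(\I-\Pm_{\row\Lm})\|/d_R(\Z_{T,\cdot})$, and Lemma~\ref{lem:screen} bounds the numerator.
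\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
(i) An $R$-dimensional subspace of $\Rb^n$ contains a nonzero vector with $R-1$ zero entries. This proves the assertion about $2k>n-R$.

Now let $u\in\col\Lm$ be a $2k$-sparse unit vector, and write $u=u'+u''$ with $k$-sparse summands. For an $l$-sparse unit vector $b$, put $\Lm'=\Lm+tub^T$. Then $\Lm+tu'b^T$ is a $(k,l)$-contamination of both $\Lm$ and $\Lm'$. If $l>R$, choose $b\perp\row\Lm$. Then $\Lm'$ has rank $R$, and its row space contains $\Lm^Tu+tb$, whose direction tends to $b$.

(ii) For the upper bound, output any $\X'=\Lm'+\E'$ that satisfies \eqref{eq:A} and has $\Z$ as a contamination. Then $\X-\X'$ is supported on a block of size $(2k,2l)$. Two applications of \eqref{eq:dual} give
\[
\|\X-\X'\|\le\kappa^2\|(\I-\Pm_{\col\Lm})(\X-\X')(\I-\Pm_{\row\Lm'})\|\le\kappa^2\|\E-\E'\|\le2\kappa^2\tau .
\]

For the lower bound, let $u=u'+u''$. Here $u'$ equals $a$ on the first $k$ coordinates, $u''$ equals $1$ on the others, and both vanish elsewhere. Choose $a\ge1$ so that $\|u\|^2=\kappa^2(n-2k)$, which is possible because $\kappa^2(n-2k)\ge n$. Then $\kappa_{2k}({\rm span}(u))=\kappa$, and
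\[
\frac{\|u'\|^2}{\|u''\|^2}=\kappa^2\frac{n-2k}{n-k}-1\ge\frac{\kappa^2}4 .
\]
Define $v=v'+v''$ in the same way from $(p,l)$. With $t=\tau/(\|u''\|\|v''\|)$, set
\[
\X_\pm=\pm t(u'\pm u'')(v'\pm v'')^T\mp t\,u''(v'')^T .
\]
Sign changes do not affect spread, so both matrices satisfy \eqref{eq:A}. Their difference $2tu'(v')^T$ lies in one $k\times l$ block and has norm at least $\kappa^2\tau/2$. Any estimate is at distance at least $\kappa^2\tau/4$ from one of them.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:pattern}}

Write $\circ$ for the entrywise product and $\one$ for an all-ones matrix. We use Schur's inequality $\|\M\circ\N\|\le\gamma_2(\M)\|\N\|$. Let $\mathcal M$ be the set of matrices with entries in $[0,1]$, row sums at most $\alpha p$ and column sums at most $\alpha n$. Define the norm
\[
\|\D\|_{(\alpha)}=\max_{\M\in\mathcal M}\Big(\sum_{i,j}m_{ij}\D_{ij}^2\Big)^{1/2}.
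\]
Then $\|\M\circ\D\|_{\rm F}\le\|\D\|_{(\alpha)}$ for all $\M\in\mathcal M$. By linear programming duality, a bound on $\|\D\|_{(\alpha)}$ can be written with $O(np)$ convex quadratic constraints.

\begin{proof}[Proof of (i)]
Put $\zeta=\sqrt{3\alpha\mu R}\le1/30$ and $\omega=8g^2\tau$. We maintain a matrix $\Lm_0$ and a number $t$ such that $\|\Lm-\Lm_0\|_{\rm F}\le t$ and the diagonal entries of $\Pm_{\row\Lm_0}$ are at most $2\mu R/p$. Initially $\Lm_0=0$ and $t=b$.

\emph{The current error is spread out.} Let $\Delta=\Lm-\Lm_0$. The columns of $\Delta_1=\Pm_{\col\Lm}\Delta$ lie in $\col\Lm$. So each squared entry of $\Delta_1$ is at most $\mu R/n$ times the squared norm of its column, and $\|\Delta_1\|_{(\alpha)}^2\le\alpha\mu R\|\Delta_1\|_{\rm F}^2$. The rows of $\Delta_2=\Delta-\Delta_1=-(\I-\Pm_{\col\Lm})\Lm_0$ lie in $\row\Lm_0$. In the same way, $\|\Delta_2\|_{(\alpha)}^2\le2\alpha\mu R\|\Delta_2\|_{\rm F}^2$. The two parts are orthogonal, so the Cauchy--Schwarz inequality gives $\|\Delta\|_{(\alpha)}\le\zeta t$.

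\emph{Fitting a mask.} Find $\M\in\mathcal M$ and $\D$ such that
\begin{equation}\label{eq:sdp}
\gamma_2(\M)\le g,\qquad\|\D\|_{(\alpha)}\le\zeta t,\qquad\|(\one-\M)\circ(\Z-\Lm_0)-\D\|\le2g\tau .
\end{equation}
This is a semidefinite program. Put $\W_\Omega=\one-\M_\Omega$, so that $\gamma_2(\W_\Omega)\le2g$ and $\W_\Omega\circ(\Z-\Lm_0)=\W_\Omega\circ(\Delta+\E)$. Then $\M=\M_\Omega$ and $\D=\W_\Omega\circ\Delta$ are feasible.

Take any feasible pair, and put $\W=\one-\M$ and $\N=\W\circ(\Z-\Lm_0)-\D$. Multiplying the definition of $\N$ entrywise by $\W_\Omega$ removes the outliers and gives
\begin{equation}\label{eq:key}
\begin{split}
\D-\Delta={}&\big\{\M_\Omega\circ\D-\M_\Omega\circ\Delta-\W_\Omega\circ\M\circ\Delta\big\}\\
&+\big\{\W_\Omega\circ\W\circ\E-\W_\Omega\circ\N\big\}.
\end{split}
\end{equation}
The first bracket has Frobenius norm at most $3\zeta t$. By Schur's inequality, the second has spectral norm at most $\omega$.

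Let $\Hm=\Lm_0+\D$, so that $\Hm-\Lm=\D-\Delta$. Optimality of $[\Hm]_R$ in the Frobenius norm gives $\|[\Hm]_R-\Lm\|_{\rm F}^2\le2\langle[\Hm]_R-\Lm,\Hm-\Lm\rangle$. Since $[\Hm]_R-\Lm$ has rank at most $2R$, it follows that
\[
\|[\Hm]_R-\Lm\|_{\rm F}\le e:=6\zeta t+2\sqrt{2R}\,\omega .
\]

\emph{Restoring incoherence.} We use a variant of the relaxation of \citet{Vu13}. Minimize $\tr([\Hm]_R(\I-\Pm)[\Hm]_R^T)$ over $0\preceq\Pm\preceq\I$ with diagonal entries at most $\mu R/p$. The matrix $\Pm_{\row\Lm}$ is feasible, so the minimum is at most $e^2$. Let $\Pm'$ project onto the eigenvectors of a minimizer $\Pm$ with eigenvalue at least $1/2$. Then $\Pm'\preceq2\Pm$ and $\I-\Pm'\preceq2(\I-\Pm)$.

Replace $\Lm_0$ by $[\Hm]_R\Pm'$. Its row space has the required diagonal bound, and its Frobenius distance from $\Lm$ is at most
\[
(1+\sqrt2)e\le t/2+8\sqrt R\,\omega .
\]
Take the right side as the new $t$. After $\lceil\log_2(2+b/\tau)\rceil$ rounds, $t\le17\sqrt R\,\omega$. Solve \eqref{eq:sdp} once more and output $\Lh=[\Hm]_R$. By \eqref{eq:key},
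\[
\|\Lh-\Lm\|\le2\|\Hm-\Lm\|\le6\zeta t+2\omega\le C(1+R\sqrt{\alpha\mu})g^2\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Let $d=\lfloor g^2\rfloor\ge0.8g^2$ and $m=\lceil2d/\alpha\rceil$. \citet{MSS18} prove that bipartite Ramanujan multigraphs exist for all sizes and all degrees $d\ge3$. That is, there is a nonnegative integer $m\times m$ matrix $\A$ with all row and column sums equal to $d$ and $\|\A-(d/m)\one\|\le2\sqrt{d-1}$. Put $\B=\one-(m/d)\A$. Then $\|\B\|\le2m/\sqrt d$, and $\B$ equals $1$ wherever $\A$ vanishes.

Give row $i$ a label $(a_i,a_i')\in\{1,\dots,m\}^2$, using each label at most $2n/m^2$ times. Label the columns by $(b_j,b_j')$ in the same way. Define
\[
\Omega=\{(i,j):\A_{a_ib_j}\ne0\},\qquad\Omega'=\{(i,j):\A_{a_i'b_j'}\ne0\}.
\]
Each row meets $\Omega$ in at most $2dp/m\le\alpha p$ entries, and each column in at most $\alpha n$. The $(i,j)$ entry of $\M_\Omega$ is the inner product of the support indicator of row $a_i$ of $\A$ with the $b_j$th coordinate vector. Hence $\gamma_2(\M_\Omega)\le\sqrt d\le g$. So $\Omega$ is an $(\alpha,g)$-pattern, and likewise $\Omega'$.

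Let $\N_{ij}=\B_{a_ib_j}\B_{a_i'b_j'}$. This matrix equals $1$ outside $\Omega\cup\Omega'$. It is obtained from $\B\otimes\B$ by repeating rows and columns, so
\[
\|\N\|\le\frac{2\sqrt{np}}{m^2}\|\B\|^2\le\frac{8\sqrt{np}}d .
\]
Put $t=\tau d/(8\sqrt{np})$, and consider the two instances $(\Lm,\E)=(t\one,t\N)$ and $(\Lm',\E')=(2t\one,0)$. Let $\Z$ equal $\Lm'$ on $\Omega$ and $\Lm+\E$ elsewhere. Then $\Z$ agrees with the first instance outside $\Omega$ and with the second outside $\Omega'$. Since $\|\Lm-\Lm'\|=\tau d/8$, any estimate has error at least $\tau d/16\ge g^2\tau/20$ on one of them.
\end{proof}

\begin{proof}[Proof of (iii)]
In \eqref{eq:sdp}, fix $\M=\M_\Omega$ and require $\D=0$ on $\Omega$. The second bracket of \eqref{eq:key} becomes $\W_\Omega\circ\E-\N$, so the proof of (i) applies with $\omega=4g\tau$.

For the lower bound, take $\N_{ij}=\B_{a_ib_j}$. This matrix equals $1$ outside $\Omega$ and has norm at most $4\sqrt{np/d}$. With $t=\tau\sqrt d/(4\sqrt{np})$, the two instances above agree outside $\Omega$. The error is at least $\tau\sqrt d/8\ge g\tau/20$ on one of them.
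\end{proof}

\subsection{COMPUTATION COMPLEXITY}\label{app:time}

\subsubsection{The Compression Step}

We now specify step 2 of the fast version. Let $h$ be the smallest odd integer with $h\ge\max\{3,\log_2p\}$. Start with $\Hc=\{0\}$. In each round, put
\[
\A=(\I-\Pm_{\Hc})\Z_w^T\Z_w(\I-\Pm_{\Hc}),\qquad q_i=z_i^T\A^{h-1}z_i ,
\]
and proceed as follows, without forming $\A$.
\begin{enumerate}[label=(\alph*)]
\item Find a unit vector $u$ in the range of $\A$ with $\hat a:=u^T\A u\ge(1-\frac1{2h})\|\A\|$. Stop if $\A=0$ or $\hat a\le\lambda^2/2$.
\item Compute $\hat q_i\in[0.9q_i,1.1q_i]$ for all $i$.
\item If $\sum_iw_i\hat q_i\ge20R\hat a^h$, downweight with the scores $\hat q_i$. Otherwise add $u$ to $\Hc$.
\end{enumerate}
With failure probability $\delta'$, step (a) takes $O(h\log(ph/\delta'))$ power iterations from a random start \citep{KW92}. For step (b), take $\hat q_i=\|\G\A^{(h-1)/2}z_i\|^2$, where $\G$ is a normalized Gaussian matrix with $O(\log(n/\delta'))$ rows. By the Johnson--Lindenstrauss lemma, this fails with probability at most $\delta'$ \citep{Ve18}.

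The subspace $\Hc$ stays inside $\row\Z$, so $\dim\Hc\le n$ and a product with $\A$ costs $O(np)$. One round therefore costs $O(nph\log(nph/\delta'))$. Let $\Lambda=\log(2+\|\Z_w\|/\lambda)$, evaluated after step 1 of Algorithm~\ref{alg:screen}.

\begin{lem}\label{lem:compress}
Suppose that steps (a) and (b) always succeed. Then the compression stops after $O(Rh\Lambda)$ rounds, with $\|\Z_w(\I-\Pm_{\Hc})\|\le\lambda$. Under the row assumptions, it also preserves admissibility.
\end{lem}

\begin{proof}
On stopping, $\|\A\|\le\lambda^2$, which is the stated bound. Consider a round that does not stop. Put $a=\|\A\|>\lambda^2/2$ and $\Phi=\tr\A^h=\sum_iw_iq_i$. Let $\A'$ be the matrix after the round.

\emph{Progress.} If the round downweights, then $\A'\preceq\A$. Let $f_j$ be an orthonormal eigenbasis of $\A'$, with eigenvalues $a_j'$. Jensen's inequality gives $f_j^T\A^{h-1}f_j\ge(f_j^T\A f_j)^{h-1}\ge(a_j')^{h-1}$. Hence
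\[
\tr(\A')^h\le\tr(\A'\A^{h-1})=\sum_iw_i'q_i\le\frac{1.1}{2\cdot0.9}\,\Phi .
\]
If the round adds $u$, then $\A'$ is the compression of $\A$ to $u^\perp$. Let $f_j$ be an orthonormal eigenbasis of $\A'$ in $u^\perp$. Then
\[
\tr(\A')^h=\sum_j(f_j^T\A f_j)^h\le\Phi-u^T\A^hu\le\Phi-\hat a^h\le\Big(1-\frac{0.9}{20R}\Big)\Phi .
\]
In both cases $\Phi$ is multiplied by at most $1-1/(23R)$. It starts at no more than $p\|\Z_w\|^{2h}$, and it exceeds $(\lambda^2/2)^h$ in every round that does not stop. This bounds the number of rounds.

\emph{Admissibility.} Let $\A_0\preceq\A$ be the contribution of the clean rows to $\A$. Its $(R+1)$th eigenvalue is at most $d_{R+1}(\X)^2\le\tau^2$. So $\A_0\preceq a\Pm+\tau^2\I$ for a projection $\Pm$ of rank at most $R$. H\"older's inequality gives $\tr\A^{h-1}\le p^{1/h}\Phi^{1-1/h}\le2\Phi/a$. Since $a>288\tau^2$,
\[
\sum_{i\notin I}w_iq_i=\tr(\A_0\A^{h-1})\le Ra^h+\Phi/144 .
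\]
In a round that downweights, $1.1\Phi\ge20R\hat a^h\ge10Ra^h$. The share of the clean rows in $\sum_iw_i\hat q_i$ is therefore at most
\[
\frac{1.1}{0.9}\Big(0.11+\frac1{144}\Big)<\frac16 ,
\]
and Lemma~\ref{lem:basic}(iii) applies.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:time}}
\begin{proof}
We first bound the number of passes through steps 3--5 of Algorithm~\ref{alg:screen}. This argument holds for every $\tau>0$. Regard $\B=\lambda^2\I+\Pm_{\Hc}\Z_w^T\Z_w\Pm_{\Hc}$ as an operator on $\Hc$. Downweighting along $v$ produces $\B'\preceq\B$. Since $\lambda\|v\|\le1$,
\[
\frac{v^T\B'v}{v^T\B v}=\frac{\lambda^2\|v\|^2+1/2}{\lambda^2\|v\|^2+1}\le\frac34 .
\]
Hence $\det\B'\le\frac34\det\B$. As $\B\succeq\lambda^2\I$ throughout, there are $O(1+\Lambda\dim\Hc)$ passes.

After step 1, $\|\Z_w\|/\lambda\le n(1+\rho/\tau)$. For the columns as well as the rows, $\rho\le d_1(\X)\le\tau_0$. So $\Lambda=O(\log(np\kappa/\xi))$ in all $2(N+1)$ calls to Algorithm~\ref{alg:screen}, whatever the size of the outliers.

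The net lies in dimension at most $R+1$. Normalizing the points of a cubic grid produces one of size $(C\kappa^2)^{R+1}$. Once $\Z$ has been multiplied by a basis of $\Wc$, each value $s(v)$ costs $\widetilde O(nR)$. With $\Hc=\Rb^p$ and exact norms $e_j$, this proves the bound for the plain version.

In the fast version, Lemma~\ref{lem:compress} gives $\dim\Hc=\widetilde O(R)$ at cost $\widetilde O(npR)$. Expressing $\Z\Pm_{\Hc}$ in a basis of $\Hc$ has the same cost. There are then $\widetilde O(R)$ passes, each costing $\widetilde O(nR^2+nR(C\kappa^2)^{R+1})$. The columns are handled symmetrically.

The matrix $\Y$ is available in factored form with rank at most $R+1$, so \eqref{eq:fill} costs $O(npR+(n+p)R^2)$. Each $e_j$ is obtained by power iteration in $\widetilde O(np)$ operations. We cap the number of compression rounds at the bound in Lemma~\ref{lem:compress}. There are then $\widetilde O(R)$ randomized steps in all, and we take $\delta'$ to be $\delta$ divided by their number. A union bound gives the probability in Theorem~\ref{thm:main}, and summing the costs completes the proof.
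\end{proof}

\end{document}
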